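\documentclass[a4paper,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{On the integer dimension of random series under a small ball hypothesis of functional statistics\\[1ex]
Sur la dimension entière des séries aléatoires sous une hypothèse de petites boules de la statistique fonctionnelle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Résumé}\\
D'après Azaïs et Fort, une hypothèse usuelle de petites boules, de constante $\theta$, majore la dimension par $1/\theta-1$. Dans la classe des séries orthonormales de $L^2$ à coefficients indépendants de lois quelconques, nous montrons que cette borne est optimale si et seulement si $1/\theta$ est entier. Sinon elle peut être abaissée, mais d'une quantité au plus exponentiellement petite en $1/\theta$. Il en résulte un théorème de Marstrand pour les mesures produits sur un espace de Hilbert. La preuve utilise l'absence de zéro de la fonction $\zeta$ sur la droite $\Re z=1$.

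\medskip
\noindent{\bf Abstract}\\
By a result of Azaïs and Fort, a usual small ball hypothesis with constant $\theta$ bounds the dimension by $1/\theta-1$. In the class of orthonormal series in $L^2$ with independent coefficients of arbitrary laws, we show that this bound is optimal if and only if $1/\theta$ is an integer. Otherwise it can be lowered, but by an amount that is at most exponentially small in $1/\theta$. A Marstrand theorem for product measures on Hilbert space follows: at almost every point where the small ball probability is regularly varying, its index is an integer. The proof uses the absence of zeros of the $\zeta$ function on the line $\Re z=1$.

\section{The result}

Rates of convergence for kernel estimators with a functional covariate $X$ are often derived (see for instance \cite{FV}) from a lower bound on the ratio
$$
\theta_x(h)=\frac1{\varphi_x(h)}\int_0^1\varphi_x(ht)\,dt,\qquad \varphi_x(h)=\PP(X\in B(x,h)),
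$$
where $B(x,h)$ is the closed ball. We write the bound as $\theta=1/(1+s)$ with $s\ge0$:

\medskip
{\it $(H_s)$ The point $x$ lies in the support of $X$, and $\theta_x(h)\ge 1/(1+s)$ for $0<h\le1$.}
\medskip

Azaïs and Fort \cite{AF} proved that this hypothesis can hold throughout a ball only if the space has finite dimension near its centre. Their argument bounds the box dimension by $s$. They also showed that the hypothesis fails at the origin for infinite random series whose coefficients are independent and have absolutely continuous densities. We determine the values of $s$ for which their bound is the best possible for random series, when nothing is assumed about the laws of the coefficients.

Throughout, a {\em random series} is a variable
$$
X=\sum_{n\ge1}X_ne_n ,
$$
where $(e_n)$ is an orthonormal basis of $L^2([0,1])$ and the $X_n$ are independent real variables, possibly constant, with $\sum X_n^2<\infty$ almost surely. Balls refer to the $L^2$ norm. Let $\Delta(s)$ be the supremum of the upper box dimension of $A$, over all random series and all sets $A$ of diameter at most $1/2$ at each point of which $(H_s)$ holds. The function $\Delta$ is nondecreasing, and the argument of \cite{AF} gives $\Delta(s)\le s$.

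\begin{thm}\label{main}
\begin{enumerate}
\item[(i)] If $s$ is not an integer, there is $\kappa=\kappa(s)>0$ such that $\Delta(s+\kappa)\le s-\kappa$. In particular $\Delta(s)<s$.
\item[(ii)] If $s$ is an integer, then $\Delta(s)=s$. For $s\ge2$ this value is attained by a series that has infinitely many nonconstant coefficients and satisfies $(H_s)$ on its whole support.
\item[(iii)] For every $s\ge0$ we have $\Delta(s)\ge s-70(1+s)2^{-s/2}$.
\end{enumerate}
\end{thm}

Another frequent assumption is that $X$ is {\em fractal of order $d$} at $x$, that is $\varphi_x(h)\sim c_xh^d$, or more generally that $\varphi_x$ is regularly varying at $0$ with index $d$ \cite{FV,FMV}. By Karamata's theorem \cite[Sections 1.5, 1.6]{BGT}, the latter is equivalent to $\theta_x(h)\to1/(1+d)$.

\begin{cor}\label{mar}
Let $X$ be a random series with law $\mu$. At $\mu$-almost every point $x$ where $\theta_x(h)$ converges as $h\to0$, the limit is one of $0,1,\frac12,\frac13,\dots$ Thus the points at which $X$ is fractal of noninteger order form a null set.
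\end{cor}

For measures on $\R^n$, the integrality of the order is Marstrand's theorem \cite{Ma} (see also Preiss \cite{Pr}), and no independence is needed. In Hilbert space it fails for general measures (Remark \ref{need}). The small ball expansions of \cite{DH,BG} concern coefficients with smooth densities, for which the decay is faster than any power. To our knowledge no integrality result was known for infinite product measures.

We prove (i) and the corollary in this section. The examples for (ii) and (iii) are in Section 2, where we also find all the series with identically distributed coefficients whose small ball probabilities are regularly varying. The blow-up to uniformly distributed measures and the use of Gaussian kernels follow \cite{Ma,Pr,KP}. The new difficulty is that infinitely many coordinates contribute at each scale. We show that in the limit all but finitely many of them are constants or fair coins, and that these coins contribute an even number of dimensions.

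\bigskip
\noindent{\em Notation.} For a nonzero positive measure $\nu$ on $\R$ with polynomial growth, and $t>0$, put
$$
\ell(\nu;y,t)=\int e^{-t(z-y)^2}\nu(dz),\qquad g(\nu;y,t)=-t\,\partial_t\log\ell(\nu;y,t)\ge0 .
$$
For a random series put $L_x(t)=\mathbb E\,e^{-t\|X-x\|^2}$ and $D_x(t)=-t\,\partial_t\log L_x(t)$. Under the tilted law $e^{-t\|z-x\|^2}\mu(dz)/L_x(t)$ the coordinates are still independent, and $D_x(t)$ is the mean of $t\|z-x\|^2$. So, if $\nu_n$ is the law of $X_n$,
\begin{equation}\label{sum}
L_x(t)=\prod_n\ell(\nu_n;x_n,t),\qquad D_x(t)=\sum_n g(\nu_n;x_n,t).
\end{equation}
Laplace transforms $\ell_j$ of positive measures are log-convex. Therefore
\begin{equation}\label{cvx}
\frac{\ell_j(t)}{\ell_j(1)}\to t^{-a}\ \text{ for all }t>0
\quad\Longrightarrow\quad
-\frac{t\,\ell_j'(t)}{\ell_j(t)}\to a\ \text{ for all }t>0 .
\end{equation}
Finally let $G(u)=u/(1+e^u)$, so that $g(\delta_0+\delta_b;0,t)=G(b^2t)$.

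The first lemma is a weak form of the known classification of uniformly distributed measures on the line \cite{KP}. We include a proof.

\begin{lem}\label{line}
Let $\sigma$ be a positive measure on $\R$ with polynomial growth whose support contains $0$. Suppose that $\ell(\sigma;y,t)=\ell(\sigma;0,t)$ for all $y$ in the support and all $t>0$. Then either $\sigma$ is a multiple of $\delta_0+\delta_b$ for some $b\in\R$, or $\sigma$ has infinite mass and $2g(\sigma;0,t)$ tends to a positive integer as $t\to0$.
\end{lem}

\begin{proof}
By uniqueness of the Laplace transform, the image of $\sigma$ under $z\mapsto|z-y|$ is the same for all $y$ in the support. If the support has at most two points, this gives the first case.

Otherwise the support contains three distinct points $0,b,c$. Let $U$ and $V$ be the Fourier transforms, as tempered distributions, of $\sigma$ and of its reflection. For $y\in\{b,c\}$ we have $e^{i\xi y}U+e^{-i\xi y}V=U+V$, that is
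$$
(e^{i\xi y}-1)(U-e^{-i\xi y}V)=0 .
$$
On a small punctured neighbourhood of $0$ we get $U=e^{-i\xi b}V=e^{-i\xi c}V$, hence $U=V=0$. Near $0$, the distribution $U$ is thus a finite combination of derivatives of $\delta_0$. Testing it against $\sqrt{\pi/t}\,e^{-\xi^2/4t}$ gives
$$
\ell(\sigma;0,t)=t^{-1/2}Q(1/t)+o(1)\qquad(t\to0)
$$
for a polynomial $Q$. The left side is positive and nonincreasing in $t$, so $Q\ne0$. Hence $\ell(\sigma;0,t)\sim Ct^{-k/2}$ for a positive integer $k$, and we conclude by (\ref{cvx}).
\end{proof}

The second lemma rests on two classical theorems. The first, due to Hadamard and de la Vallée Poussin, is that $\zeta(1+i\xi)\ne0$ for real $\xi\neq0$. The second is Wiener's \cite{Wi}: if the Fourier transform of $K\in L^1(\R)$ has no real zero, then every $c\in L^\infty(\R)$ with $K*c=0$ vanishes almost everywhere. Our $K$ is the Lambert kernel, which Wiener used to prove the prime number theorem.

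\begin{lem}\label{taub}
Let $(a_n)$ be a finite or infinite sequence of positive numbers, and let $f(t)=\sum_nG(a_nt)$.
\begin{enumerate}
\item[(a)] If $f$ is bounded and tends to $m$ as $t\to0$, then $m$ is an integer.
\item[(b)] Let the sequence be infinite, nonincreasing and summable. Then $f$ has the finite limit $m$ as $t\to\infty$ if and only if $m$ is a positive integer and $a_{n+m}/a_n\to1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $u_n=-\log a_n$, $\cN=\sum\delta_{u_n}$ and $\gamma(u)=G(e^u)$, so that $f(e^v)=\gamma*\cN(v)$. The function $\gamma$ is positive, continuous and $O(e^{-|u|})$.

In all the cases considered, $\sup_v\cN([v,v+1])<\infty$. Indeed this follows from the boundedness of $f$, and also from the ratio condition in (b); moreover in (b) we have $f(t)\le t\sum a_n$, so a finite limit makes $f$ bounded. Hence every sequence $v_i\to\pm\infty$ has a subsequence along which $\cN(v_i+\cdot)$ converges vaguely to an integer-valued measure $\cN'$, and then $f(e^{v_i+v})\to\gamma*\cN'(v)$. Thus $f$ tends to $m$ at one end if and only if $\gamma*\cN'\equiv m$ for every limit $\cN'$ obtained at that end.

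Let $\psi(x)=x/(e^x-1)$ and $K(u)=-\frac d{du}\psi(e^u)$. Then $K$ is a probability density. Since $G(x)=\psi(x)-\psi(2x)$, we have $\gamma(u)=\int_u^{u+\log2}K$, and therefore
$$
\gamma*\cN'=K*c,\qquad c(v)=\cN'([v,v+\log2)).
$$
For $\Re z>0$, an integration by parts gives
$$
\int K(u)e^{zu}\,du=z\int_0^\infty\frac{x^{z}}{e^x-1}\,dx=z\,\Gamma(1+z)\,\zeta(1+z).
$$
By continuity this remains true for $z=i\xi\ne0$, so the Fourier transform of $K$ has no zero. By Wiener's theorem, $\gamma*\cN'\equiv m$ if and only if $c=m$ almost everywhere. As $c$ takes integer values, (a) follows.

In (b), suppose that $f\to m$. Then $m$ is an integer, and $m\ge1$ because limits taken along $v_i=u_{n_i}$ have an atom at $0$. If $u_{n+m}-u_n\le\log2-\eps$ infinitely often, one such limit has at least $m+1$ points in $[0,\log2-\eps]$. If $u_{n+m}-u_n\ge\log2+\eps$ infinitely often, one has at most $m-1$ points in $(0,\log2+\eps)$. Both contradict $c=m$, so $u_{n+m}-u_n\to\log2$.

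Conversely, suppose that $u_{n+m}-u_n\to\log2$. Far to the right, intervals of length $\log2-\eps$ contain at most $m$ points and intervals of length $\log2+\eps$ contain at least $m$. So $c=m$ almost everywhere for every limit.
\end{proof}

\begin{prop}\label{rigid}
Let $\mu_j$ be laws of random series, with associated functions $L^j$ and $D^j$, and let $Y_j$ have law $e^{-\|y\|^2}\mu_j(dy)/L^j_0(1)$. Suppose that for every $t>0$,
$$
\Lambda_j(t):=\frac{L_0^j(t)}{L_0^j(1)}\to t^{-s/2}\qquad\text{and}\qquad D^j_{Y_j}(t)\to\frac s2\ \text{ in probability}.
$$
Then $s$ is an integer.
\end{prop}

\begin{proof}
Let $\nu_{j,n}$ be the $n$th marginal of $\mu_j$, multiplied by a constant so that $\int e^{-z^2}d\nu_{j,n}=1$. Write $\ell_{j,n}$ and $g_{j,n}$ for its functions $\ell$ and $g$. The coordinates $Y_{j,n}$ of $Y_j$ are independent, with laws $e^{-z^2}\nu_{j,n}(dz)$. By (\ref{sum}) and (\ref{cvx}),
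$$
\sum_ng_{j,n}(0,t)=D_0^j(t)\to s/2 .
$$
In particular, for each $j$ we can number the coordinates so that $g_{j,n}(0,1)\le C/n$, with $C$ independent of $j$.

For fixed $j$ and $t$, the numbers $\ell_{j,n}(0,t)$ are all on the same side of $1$ and their product is $\Lambda_j(t)$. So each lies between $1$ and $\Lambda_j(t)$. It follows that the family $(\nu_{j,n})$ is vaguely relatively compact, and that vague convergence in this family implies the convergence of $\ell$ and $g$ for each $t$, locally uniformly in $y$. Passing to a subsequence, we assume that $\nu_{j,n}\to\sigma_n$ for every $n$. Since $0\le g(\sigma_n;0,t)\le s/2$,
\begin{equation}\label{between}
\ell(\sigma_n;0,\lambda t)/\ell(\sigma_n;0,t)\ \text{ lies between }1\text{ and }\lambda^{-s/2}\qquad(\lambda,t>0).
\end{equation}
Letting $\lambda\to0$ shows that $\sigma_n$ has polynomial growth, and letting $\lambda\to\infty$ shows that its support contains $0$.

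Let $Y_j'$ be an independent copy of $Y_j$, and put
$$
\xi_{j,n}(t)=g_{j,n}(Y_{j,n},t)-g_{j,n}(Y'_{j,n},t).
$$
For fixed $j$ and $t$ these variables are independent and symmetric, and their sum tends to $0$ in probability as $j\to\infty$. Independence and Lévy's inequality \cite[Proposition 2.3]{LT} give
$$
1-e^{-\sum_n\PP(|\xi_{j,n}|>\eps)}\le\PP\Big(\sup_n|\xi_{j,n}|>\eps\Big)\le2\,\PP\Big(\Big|\sum_n\xi_{j,n}\Big|>\eps\Big).
$$
Hence, for all $t,\eps>0$,
\begin{equation}\label{levy}
\sum_n\PP(|\xi_{j,n}(t)|>\eps)\to0\qquad(j\to\infty).
\end{equation}

\medskip\noindent{\em Step 1: Lemma \ref{line} applies to each $\sigma_n$.}
The variable $Y_{j,n}$ converges in law to $e^{-z^2}\sigma_n(dz)$. By (\ref{levy}), the continuous function $g(\sigma_n;\cdot,t)$ is therefore constant on the support of $\sigma_n$. For $y$ in this support, the ratio $\ell(\sigma_n;y,t)/\ell(\sigma_n;0,t)$ is then a number $c(y)$ independent of $t$. For $0<\eps<1$ we have
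$$
(1-\eps)z^2-y^2/\eps\le(z-y)^2\le(1+\eps)z^2+(1+1/\eps)y^2 .
$$
Using (\ref{between}) and letting $t\to0$, we get $(1+\eps)^{-s/2}\le c(y)\le(1-\eps)^{-s/2}$. So $c(y)=1$.

\medskip\noindent{\em Step 2: no dimension is lost in the limit.}
We claim that
\begin{equation}\label{total}
\sum_ng(\sigma_n;0,t)=s/2\qquad\text{for all }t>0 .
\end{equation}
Fix $t$. As $\ell_{j,n}(0,t)$ is bounded below, it is enough to show that
$$
\lim_{N\to\infty}\limsup_{j\to\infty}\sum_{n>N}\int z^2e^{-tz^2}d\nu_{j,n}=0 .
$$
For every $\tau>0$,
$$
M_j(\tau):=\sum_n\int z^2e^{-\tau z^2}d\nu_{j,n}\le\max(1,\Lambda_j(\tau))\,D_0^j(\tau)/\tau .
$$
Let $0<\eta<1$. The region $|z|\le\eta$ contributes at most $eM_j(\eta^{-2})$, whose upper limit is at most $es\eta^2/2$. The region $|z|\ge1/\eta$ contributes at most $e^{-t/(2\eta^2)}M_j(t/2)$. Both upper limits tend to $0$ with $\eta$.

There remains the region $I=\{\eta<|z|<1/\eta\}$. We have $\int e^{-z^2}d\nu_{j,n}=1$ and $\int z^2e^{-z^2}d\nu_{j,n}\le C/n$, so $\nu_{j,n}\to\delta_0$ as $n\to\infty$, uniformly in $j$. Also $g(\delta_0;y,1)=y^2$. Hence there is $N$ such that, for $n>N$ and all $j$,
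$$
\sup_{|y|\le1/\eta}|g_{j,n}(y,1)-y^2|\le\eta^2/8,\qquad\PP(|Y'_{j,n}|\le\eta/2)\ge1/2 .
$$
For such $n$, if $Y_{j,n}\in I$ and $|Y'_{j,n}|\le\eta/2$ then $\xi_{j,n}(1)>\eta^2/2$. By (\ref{levy}),
$$
\sum_{n>N}\int_Ie^{-z^2}d\nu_{j,n}\le2\sum_n\PP(|\xi_{j,n}(1)|>\eta^2/2)\to0 .
$$
Since $I$ is bounded, its contribution tends to $0$. This proves (\ref{total}).

\medskip\noindent{\em Step 3: counting.}
Letting $t\to0$ in (\ref{total}), we see that at most $s$ of the $\sigma_n$ fall under the second case of Lemma \ref{line}. The sum of their terms tends to $k/2$ for an integer $k\ge0$. The other nonzero terms have the form $G(a_nt)$. Their sum is bounded and tends to $(s-k)/2$ as $t\to0$. By Lemma \ref{taub}(a), $s-k$ is an even integer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $s>0$ be such that $\Delta(s+\kappa)>s-\kappa$ for every $\kappa>0$. We construct laws $\mu_j$ that satisfy the assumptions of Proposition \ref{rigid}. Constants $C$ depend only on $s$.

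Fix an integer $j\ge2$. Let $0<\kappa<\min(s,1/j)$, to be chosen in terms of $j$ and $s$ only, and put $s'=s+\kappa$. There are a random series $X$, with law $\mu$, and a set $A$ of diameter at most $1/2$ on which $(H_{s'})$ holds, such that $A$ has upper box dimension larger than $s'-2\kappa$.

For $x\in A$ put $F_x(h)=\int_0^h\varphi_x$ and $w_x(h)=h^{s'+1}/F_x(h)$. As in \cite{AF}, the hypothesis reads $hF_x'\le(1+s')F_x$, so $w_x$ is nondecreasing on $(0,1]$. Using also $F_x(h)\le h\varphi_x(h)$, we get for $0<h\le R\le1$
\begin{equation}\label{dbl}
\frac{h^{s'}}{\varphi_x(h)}\le w_x(h)\le\frac{Ch^{s'}}{\varphi_x(h)},\qquad
\varphi_x(R)\le C(R/h)^{s'}\varphi_x(h).
\end{equation}
The number $p=\inf_{x\in A}\varphi_x(1)$ is positive, being at least $\varphi_a(1/2)$ for any $a\in A$. Let $P_h$ be a maximal subset of $A$ with mutual distances larger than $2h$. By (\ref{dbl}) it is finite.

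\medskip\noindent{\em Choice of a scale.}
With the convention $\sup\emptyset=0$, define
$$
W(y,h)=\sup\{w_x(h):x\in A,\ \|x-y\|<h\},\qquad S(h)=\int W(y,h)\,\mu(dy).
$$
The function $W$ is lower semicontinuous in $y$ and nondecreasing in $h$. For $h\le1/5$,
\begin{equation}\label{S}
C^{-1}h^{s'}\#P_h\le S(h)\le Ch^{s'}\#P_h .
\end{equation}
For the lower bound, integrate over the disjoint balls $B(a,h/2)$, $a\in P_h$. For the upper bound, note that every $x\in A$ is within $2h$ of some $a\in P_h$. Then $B(x,h)\subset B(a,3h)\subset B(x,5h)$, so $w_x(h)\le Ch^{s'}/\varphi_a(3h)$.

There are arbitrarily small $r$ with $S(r/j)\ge j^{-4\kappa}S(rj)$. Otherwise $S(h)=O(h^{2\kappa})$, and by (\ref{S}) the dimension of $A$ would be at most $s'-2\kappa$. Fix such an $r\le\min(p,1/(5j))$. Then
$$
\int\big(W(y,rj)-W(y,r/j)\big)\,\mu(dy)\le C(j^{4\kappa}-1)\,r^{s'}\#P_r .
$$

\medskip\noindent{\em Choice of a centre.}
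If $a\in P_r$ and $\|y-a\|<rj$, then $B(a,r)\subset B(y,2rj)\subset B(a,3rj)$. The balls $B(a,r)$ are disjoint, so by (\ref{dbl}) there are at most $Cj^{s+1}$ such points $a$ for a given $y$. Hence some $a\in P_r$ satisfies
\begin{equation}\label{loc}
\int_{\|y-a\|<rj}\big(W(y,rj)-W(y,r/j)\big)\,\mu(dy)\le Cj^{s+1}(j^{4\kappa}-1)\,r^{s'} .
\end{equation}
Call $x\in A$ {\em flat} if $w_x(r/j)\ge(1-1/j)\,w_x(rj)$. Let $T$ be the set of points $y$ with $\|y-a\|<rj$ that are at distance at least $r/j$ from every flat point. For $y\in T$ we have $W(y,r/j)\le(1-1/j)W(y,rj)$, and
$$
W(y,rj)\ge w_a(rj)\ge w_a(r)\ge r^{s'}/\varphi_a(r).
$$
So (\ref{loc}) and (\ref{dbl}) give $\mu(T)\le Cj^{2s+3}(j^{4\kappa}-1)\varphi_a(r/j)$. We choose $\kappa$ so small that
\begin{equation}\label{bad}
\mu(T)\le\varphi_a(r/j)/j .
\end{equation}
In particular $B(a,r/j)\not\subset T$, so $a$ is within $2r/j$ of a flat point.

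\medskip\noindent{\em Passage to the limit.}
Let $\mu_j$ be the law of $(X-a)/r$, which is again a random series. From now on we work in these rescaled coordinates, and we let $j\to\infty$.

Let $x_j$ be flat points. Then $F^j_{x_j}(h)/F^j_{x_j}(1)\to h^{s+1}$ for all $h>0$. These functions are convex, so their derivatives converge too, and $\varphi^j_{x_j}(h)/\varphi^j_{x_j}(1)\to h^s$. The last ratio is at most $Ch^{s+2}$ for $h\ge1$. For $h\le1/r$ this is (\ref{dbl}), and for $h>1/r$ the ratio is at most $Cr^{-s'}/p\le Cr^{-s'-1}$.

If $\|y_j-x_j\|\le2/j$, comparing balls shows that $\varphi^j_{y_j}(h)/\varphi^j_{x_j}(1)$ has the same limit and a bound of the same form. By dominated convergence,
$$
\frac{L^j_{y_j}(t)}{\varphi^j_{x_j}(1)}=\int_0^\infty2th\,e^{-th^2}\,\frac{\varphi^j_{y_j}(h)}{\varphi^j_{x_j}(1)}\,dh\to\Gamma(1+s/2)\,t^{-s/2}.
$$
Taking $y_j=0$ gives $\Lambda_j(t)\to t^{-s/2}$. Since the sequences are arbitrary, (\ref{cvx}) shows that $D^j_y(t)\to s/2$ uniformly over the points $y$ within $2/j$ of a flat point. By (\ref{bad}) and the inequality $L^j_0(1)\ge\varphi^j_0(1)/e$, the probability that $Y_j$ is not such a point is at most
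$$
e/j+e^{-j^2/2}\Lambda_j(1/2),
$$
which tends to $0$. By Proposition \ref{rigid}, $s$ is an integer.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mar}]
If $\theta_x(h)\to1/(1+d)$, then $\log\varphi_x(h)/\log h\to d$. Let $s$ be a noninteger and $\kappa=\kappa(s)$. A point $x$ for which $|d-s|<\kappa/2$ belongs, for some integer $k$, to the set
$$
T_k=\Big\{x:\ \theta_x(h)\ge\frac1{1+s+\kappa}\ \text{ and }\ \varphi_x(h)\le h^{s-\kappa/2}\ \text{ for }0<h\le1/k\Big\}.
$$
Apply Theorem \ref{main}(i) to $kX$. A subset of $T_k$ of diameter at most $1/(2k)$ is covered by $O(h^{-s+3\kappa/4})$ balls of radius $h$ centred in it. Their total mass is $O(h^{\kappa/4})$, so the subset is null. By separability $T_k$ is null. Finally, countably many intervals $(s-\kappa/2,s+\kappa/2)$ cover the positive nonintegers.
\end{proof}

\begin{rem}\label{need}
Independence cannot be dropped. For every real $s\ge1$, the interval $[0,1]$ with the distance $|u-v|^{1/s}$ embeds isometrically in $L^2$ \cite{Sc}, and it has dimension $s$. The uniform law gives $\varphi_u(h)=\min(h^s,u)+\min(h^s,1-u)$. So it satisfies $(H_s)$ and is fractal of order $s$ at every point of its support.
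\end{rem}

\begin{rem}
The proof of (i) proceeds by compactness and gives no explicit value of $\kappa(s)$. We do not know the exact value of $\Delta(s)$ for noninteger $s$.
\end{rem}

\section{Random series of signs}

Our examples are built from series $X=\sum\alpha_n\eps_ne_n$, where the $\eps_n$ are independent fair signs, $\alpha_n>0$ and $\sum\alpha_n^2<\infty$. The support consists of the points $x=\sum\pm\alpha_ne_n$. For each of them,
\begin{equation}\label{bern}
\|X-x\|^2\quad\text{has the law of}\quad4\sum_n\alpha_n^2\beta_n ,
\end{equation}
with $\beta_n$ independent and uniform on $\{0,1\}$.

We call {\em dyadic block} the series with $\alpha_n=2^{-n/2}$, $n\ge1$. In that case (\ref{bern}) is uniform on $[0,4]$. (A finite version of this use of binary expansions appears in Nimer's uniform cones \cite{Ni}.) Independent blocks placed on disjoint sets of coordinates form a random series. We shall use the standard fact that, if $\varphi_x(h)/h^d$ stays between two positive constants for $x$ in the support and $h\le1$, then every ball of the support has box dimension $d$.

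\begin{proof}[Proof of Theorem \ref{main}(ii)]
With $m$ dyadic blocks, $\varphi_x(h)=(h^2/4)^m/m!$ for $h\le2$ and every $x$ in the support. This settles the case $s=2m$.

For $s=2m+1$, add one coefficient that is uniform on $[-1,1]$, and let $x_0$ be the corresponding coordinate of $x$. For $h\le1$,
$$
\varphi_x(h)=c_m\,h^{2m+1}\int_{-1}^1(1-u^2)^m\,\mathbf 1\{|x_0+hu|\le1\}\,du .
$$
The integral is nonincreasing in $h$ and stays between two positive constants. So $\varphi_x(ht)\ge t^s\varphi_x(h)$ for $t\le1$, which gives $(H_s)$, and the dimension is $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $d\ge8$, $m=\lfloor d/4\rfloor$, $b=d/2-m\ge m$ and $\lambda=2^{-1/b}$. We take $m$ dyadic blocks and one block with $\alpha_n^2=\lambda^{n-1}$.

Let $\Phi$ be the distribution function of (\ref{bern}) for the last block. Conditioning on $\beta_1$ gives $\Phi(v)=\frac12\Phi(v/\lambda)$ for $v<4$. So on $(0,4)$ we have $\Phi(v)=v^bp(\log v)$, where $p$ is positive, bounded and periodic with period $(\log2)/b$. Its Fourier coefficients, at the frequencies $\omega_k=2\pi kb/\log2$, satisfy $|p_k|\le p_0$.

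Adding a dyadic block replaces $\Phi(v)$ by $\frac14\int_0^v\Phi$ on $(0,4)$. This raises the exponent by one and divides $p_k$ by $4(b+1+i\omega_k)$. After $m$ such steps, $\varphi_x(h)=h^dq(2\log h)$ for $h\le1$, where $q$ is continuous and periodic, and for $k\ne0$
$$
\frac{|q_k|}{q_0}\le\prod_{l=1}^m\frac{b+l}{|b+l+i\omega_k|}\le\Big(\frac{2b}{|\omega_k|}\Big)^m\le(4|k|)^{-m}.
$$
Since $m\ge2$, it follows that $|q/q_0-1|\le\eps:=4^{1-m}\le1/4$. So the dimension is $d$, and for $h\le1$
$$
\frac1{\theta_x(h)}\le(1+d)\frac{1+\eps}{1-\eps}\le(1+d)(1+3\eps).
$$
As $\eps\le16\cdot2^{-d/2}$, we obtain
\begin{equation}\label{near}
\Delta\big(d+48(1+d)2^{-d/2}\big)\ge d\qquad(d\ge8).
\end{equation}
Now let $\eta=70(1+s)2^{-s/2}$. If $\eta>1$, then $\Delta(s)\ge\lfloor s\rfloor\ge s-\eta$ by (ii). If $\eta\le1$, then $s\ge9$. We apply (\ref{near}) with $d=s-\eta$ and conclude from $48\sqrt2<70$.
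\end{proof}

We end with the model of \cite{AF}, with identically distributed coefficients and no assumption of density:
$$
X=\sum_{n\ge1}\alpha_nZ_ne_n ,
$$
where
\begin{itemize}
\item the $Z_n$ are independent, with a common law $\nu$ of mean $0$ and variance $1$;
\item the weights $\alpha_n$ are positive, nonincreasing and square summable.
\end{itemize}
In this model the examples made of dyadic blocks are, asymptotically, the only ones.

\begin{prop}
The following are equivalent.
\begin{enumerate}
\item[(a)] The ratio $\theta_x(h)$ has a positive limit as $h\to0$, for all $x$ in a set of positive probability.
\item[(b)] The $Z_n$ are fair signs, and $\alpha_{n+m}/\alpha_n\to1/\sqrt2$ for some integer $m\ge1$.
\end{enumerate}
In that case the limit is $1/(2m+1)$ at every point of the support.
\end{prop}

\begin{proof}
By Karamata's Tauberian theorem \cite[Section 1.7]{BGT}, $\varphi_x$ is regularly varying at $0$ with index $d\ge0$ if and only if $L_x$ is regularly varying at infinity with index $-d/2$. Together with (\ref{cvx}), this shows that $\theta_x(h)\to1/(1+d)$ if and only if $D_x(t)\to d/2$ as $t\to\infty$. For fair signs, $D_x(t)=\sum G(4\alpha_n^2t)$ on the support, and Lemma \ref{taub}(b) gives all the assertions. It remains to show that (a) forces the $Z_n$ to be fair signs.

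Let $A$ be the Borel set on which $D_x(t)$ has a finite limit, and denote this limit by $D_x(\infty)$. Suppose that $\mu(A)>0$. Let $X^{(n)}$ be obtained from $X$ by replacing $Z_n$ with an independent copy $Z_n'$. It has the same law as $X$. For every real Borel function $f$, we have $f(X^{(n)})\to f(X)$ in probability, as one sees by approximating $f$ with functions of finitely many coordinates.

Fix $\tau>0$ and let $t_n=\tau/\alpha_n^2$. The quantity $\mathbf 1_A(x)\big(D_x(t_n)-D_x(\infty)\big)$ tends to $0$ in probability at $x=X$, hence also at $x=X^{(n)}$. Apply the previous observation to $\mathbf 1_A(x)$ and to $\mathbf 1_A(x)D_x(\infty)$. With (\ref{sum}) we find that
$$
\mathbf 1_A(X)\big(g(\nu;Z_n,\tau)-g(\nu;Z_n',\tau)\big)=\mathbf 1_A(X)\big(D_X(t_n)-D_{X^{(n)}}(t_n)\big)\to0
$$
in probability.

The events $\{|g(\nu;Z_n,\tau)-g(\nu;Z'_n,\tau)|>\eps\}$ all have the same probability. By approximation of $A$ with cylinder sets, they are asymptotically independent of $\{X\in A\}$. So they are null, and $g(\nu;\cdot,\tau)$ is constant on the support of $\nu$ for every $\tau$. Since $\ell(\nu;y,\tau)\to1$ as $\tau\to0$, the same holds for $\ell(\nu;\cdot,\tau)$. Lemma \ref{line}, applied to a translate of the finite measure $\nu$, shows that $\nu$ is uniform on at most two points. Its mean and variance place them at $\pm1$.
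\end{proof}

\begin{rem}
The integrality in Theorem \ref{main} and Corollary \ref{mar} depends on the Hilbert norm. For any real $p\ge1$, the sequence $(2^{-n/p}\eps_n)_{n\ge1}$ in $\ell^p$ has independent coordinates, and $\varphi_x(h)=(h/2)^p$ for $h\le2$ at every point of its support.
\end{rem}

\end{document}
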